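\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\regret}{\mathrm{Regret}_T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sumt}{\sum_{t=1}^T}

\begin{document}
\title{Online Optimization on Hadamard Manifolds: Negative Curvature Gives One-Dimensional Regret Bounds on Horospherically Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
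On Hadamard manifolds, horospherically convex (h-convex) losses are known to admit the Euclidean regret rates: $O(\sqrt T)$ in general and $O(\log T)$ under strong h-convexity. We show that negative curvature makes the problem strictly easier than its Euclidean counterpart. One algorithm, using a single subgradient per round, attains both known rates on every Hadamard manifold. If the curvature is at most $-\kappa^2<0$, it also attains regret $O(\sqrt{V_T\log T}+\log T)$, where $V_T$ is the sum of squared excess losses, with no dependence on the dimension or on a lower curvature bound. Logarithmic regret follows for exp-concave losses and for nonsmooth losses with a common minimizer, two classes on which high-dimensional Euclidean regret is $\Omega(\sqrt T)$. We give lower bounds for these guarantees. We also determine the leading term of the minimax regret: for $L$-Lipschitz losses on any compact convex set of diameter $D$ in such a manifold, it is $LD\sqrt{T/(2\pi)}$, exactly as on a line segment.
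\end{abstract}

\section{Introduction}

Decision variables in estimation and learning often lie on a curved space. Covariance matrices and hyperbolic embeddings of hierarchical data \cite{nickel} are two standard examples. In both, the space is a Hadamard manifold, and Riemannian optimization supplies algorithms that work with its intrinsic distance. When the data arrive sequentially, the learner must commit to a point before seeing each loss, and it is judged by its \emph{regret} against the best fixed point.

The attainable regret depends on how convexity is generalized. For geodesically convex (g-convex) losses, the guarantees of Riemannian online gradient descent (ROGD) worsen as the curvature becomes more negative \cite{wang}. Sahinoglu and Shahrampour \cite{source} removed this dependence for the smaller class of h-convex losses. For $L$-Lipschitz losses on a set of diameter $D$, their analysis gives regret $LD\sqrt T$ with the best step-size, and $\frac{L^2}{2\mu}(1+\log T)$ under $\mu$-strong h-convexity. These are the Euclidean bounds, so curvature does no harm.

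In this letter, we show that it helps. Suppose that the sectional curvature is at most $-\kappa^2$, and let $\ell=D+1/\kappa$. The Busemann function that supports an h-convex loss is then curved in every direction except that of its gradient. Only one direction is left to learn, and the regret behaves as it does on a line.
\begin{itemize}
\item Section \ref{sec:background} fixes the setting and proves two geometric lemmas. The first shows that a transverse distance decays along geodesic rays. The second shows that sublevel sets of sums of Busemann functions are close to geodesic segments.
\item Section \ref{sec:theory} contains the algorithms and the regret bounds. Algorithm \ref{alg:multi} recovers both rates of \cite{source} on every Hadamard manifold without knowing $\mu$. For $\kappa>0$, which it need not know either, its regret against any $u$ is
\[
O\Big(\sqrt{\textstyle\sum_t (f_t(x_t)-f_t(u))^2\log T}+L\ell\log T\Big)
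\]
in every dimension (Theorem \ref{thm:main}). Logarithmic regret therefore no longer requires strong h-convexity (Theorem \ref{thm:log}). Theorem \ref{thm:lower} gives lower bounds. Theorem \ref{thm:minimax} replaces the worst-case bound $LD\sqrt T$ by the asymptotically exact value $(1+o(1))LD\sqrt{T/(2\pi)}$.
\item Section \ref{sec:examples} applies the results to a logistic loss on hyperbolic space and to offline nonsmooth minimization, where the dimension-free rate improves from $1/\sqrt T$ to $(\log T)/T$.
\end{itemize}

\subsection{Literature Review}

\textbf{Riemannian Optimization.} First-order rates for g-convex functions involve a lower curvature bound \cite{zhang}, and on hyperbolic space this is unavoidable \cite{cb,cris}. Following work on horospherically convex sublevel sets \cite{lewis}, h-convex functions were introduced in \cite{ck,goodwin}. Criscitiello and Kim \cite{ck} first observed that negative curvature can speed up their offline minimization: on hyperbolic space they localize the minimizer at scale $1/\kappa$ and then use cutting planes, whose cost depends on the dimension. Han \cite{han} combines this localization with higher-order methods. Our bounds are online, dimension-free, and valid for variable curvature.

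\textbf{Online Riemannian Optimization.} The g-convex theory is developed in \cite{wang,hu} and surveyed in \cite{monograph}. Implicit updates remove its geometric constants at the price of further access to each loss \cite{roux}. The closest work is \cite{source}, which was extended to networks in \cite{cai}. The static regret bounds in these works at best match the Euclidean ones.

\textbf{Euclidean Online Optimization.} In $\R^n$, logarithmic regret for exp-concave losses \cite{hak}, the second-order bound of MetaGrad \cite{metagrad}, and small-loss bounds for nonsmooth losses \cite{sakaue} all carry polynomial factors of $n$. Algorithm \ref{alg:multi} takes its grid of learning rates and tilted weights from \cite{metagrad}, isotropic quadratic surrogates from \cite{maler}, the multiplicative update from \cite{prod}, and aggregation by Fr\'echet means from \cite{hu}. The new point is that, in negative curvature, isotropic surrogates give the guarantee of full-matrix MetaGrad with the dimension removed. As for the worst case, the minimax regret on a Euclidean ball is $LD\sqrt T/2$ for $n\ge3$ \cite{abrt}, but asymptotically $LD\sqrt{T/(2\pi)}$ for $n=1$ \cite{cover,ma}. Our second algorithm uses the random-walk potential of Cover \cite{cover}.

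\section{Problem Formulation}
\label{sec:background}

\subsection{Online Optimization}
In round $t\in[T]$, the learner picks $x_t$ in a set $X$, pays $f_t(x_t)$, and receives one subgradient of $f_t$ at $x_t$. For $u\in X$, let $r_t(u)=f_t(x_t)-f_t(u)$ be the excess loss, and put
\[
\regret(u)=\sumt r_t(u),\qquad V_T(u)=\sumt r_t(u)^2 .
\]
We write $\regret=\max_{u\in X}\regret(u)$. Throughout, $T\ge2$, and $Z_k$ is a sum of $k$ independent uniform signs, so $\E|Z_k|=\sqrt{2k/\pi}+O(1)$. From here on, $O(\cdot)$ hides only absolute constants.

\subsection{Riemannian Optimization}
Let $M$ be a Hadamard manifold with sectional curvature at most $-\kappa^2$, where $\kappa\ge0$. The case $\kappa=0$ covers all Hadamard manifolds. We write $|xy|=d(x,y)$ and $[y,z]_\theta=\Exp_y(\theta\Log_yz)$. For $\theta\in[0,1]$, the cosine and Stewart inequalities read
\begin{align}
|yz|^2&\ge|xy|^2+|xz|^2-2\ip{\Log_xy}{\Log_xz},\label{eq:cos}\\
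d^2(u,[y,z]_\theta)&\le(1-\theta)|uy|^2+\theta|uz|^2-\theta(1-\theta)|yz|^2.\label{eq:stew}
\end{align}
We also use the following standard facts \cite{bh,bacak}. The distance is jointly g-convex. The projection $P_X$ onto a closed g-convex set is non-expansive, as is the proximal map of any proper lower semicontinuous g-convex function. A probability measure $\nu$ on a compact g-convex set has a Fr\'echet mean $\bar x=\argmin_x\int|xy|^2d\nu(y)$ in that set, and this point satisfies $\int\Log_{\bar x}y\,d\nu(y)=0$ and Jensen's inequality.

\begin{definition}[Busemann function]
The Busemann function of a unit-speed ray $\gamma$ is $b(u)=\lim_{s\to\infty}(|u\gamma(s)|-s)$. For $0\neq v\in T_xM$, let $B_{x,v}=\norm v\,b$, where $b$ belongs to the ray $\gamma(s)=\Exp_x(-sv/\norm v)$. Let $B_{x,0}=0$.
\end{definition}

The function $b$ is g-convex and $C^1$, with unit gradient. For every $y$, the function $b-b(y)$ is the Busemann function of the ray leaving $y$ with velocity $-\grad b(y)$ \cite{ck}.

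\begin{definition}[h-convexity and strong h-convexity \cite{ck}]
\label{def:h}
A function $f:M\to\R$ is h-convex if each $x$ has a vector $v\in T_xM$, called an h-subgradient, with $f(u)-f(x)\ge B_{x,v}(u)$ for all $u$. It is $\mu$-strongly h-convex if the same holds with $B_{x,v}(u)$ replaced by
\[
Q^\mu_{x,v}(u)=\frac\mu2d^2\big(\Exp_x(-v/\mu),u\big)-\frac{\norm v^2}{2\mu}.
\]
\end{definition}

\begin{definition}[h-exp-concavity]
\label{def:exp}
An h-convex function $f$ is $\beta$-h-exp-concave on $X$, where $\beta>0$, if each $x\in X$ has an h-subgradient $v$ with $e^{-\beta(f(u)-f(x))}\le1-\beta B_{x,v}(u)$ for all $u\in X$.
\end{definition}

In $\R^n$, this is the tangent inequality for the concave function $e^{-\beta f}$, so it is ordinary exp-concavity.

Our first lemma concerns a quantity that, in $\R^n$, is the squared distance from a point to a line. It is a finite-distance form of the classical fact that horospheres have principal curvatures at least $\kappa$ \cite{hih}.

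\begin{lemma}[Transverse contraction]
\label{lem:contract}
Let $\gamma$ be a unit-speed ray from $x$ with Busemann function $b$. Fix $u\in M$ and let $E(s)=|u\gamma(s)|^2-(b(u)+s)^2$ for $s\ge0$. Then $E$ is nonnegative and nonincreasing, and
\begin{gather}
E(s)\le\frac{1+\kappa|xu|}{1+\kappa(|xu|+s)}\,E(0),\label{eq:decay}\\
b(u)-\ip{\grad b(x)}{\Log_xu}\ge\frac{\kappa\,(|xu|^2-b(u)^2)}{2(1+\kappa|xu|)}.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Put $\varphi=|u\gamma(s)|$ and $c=b(u)+s=b(u)-b(\gamma(s))$. Then $|c|\le\varphi$, so $E\ge0$. The function $E$ is smooth, with $-E'=2(c+\ip{\gamma'(s)}{\Log_{\gamma(s)}u})$. We claim that
\begin{equation}
-E'\ge\frac{\kappa}{1+\kappa\varphi}\,E.\label{eq:ode}
\end{equation}
This is trivial if $\varphi=0$, and it follows from the convexity of $b$ if $\kappa=0$. Otherwise, let $\vartheta$ be the angle between $\gamma'(s)$ and $\Log_{\gamma(s)}u$. Comparison with the hyperbolic law of cosines \cite{bh} gives, for $\tau>0$,
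\begin{multline*}
\cosh(\kappa|u\gamma(s+\tau)|)\ge\cosh\kappa\varphi\,\cosh\kappa\tau\\-\sinh\kappa\varphi\,\sinh\kappa\tau\,\cos\vartheta.
\end{multline*}
Multiply by $2e^{-\kappa\tau}$ and let $\tau\to\infty$ to get $e^{\kappa c}\ge\cosh\kappa\varphi-\sinh\kappa\varphi\cos\vartheta$. Hence
\[
-E'\ge\frac{2\varphi}{\sinh\kappa\varphi}\Big[\cosh\kappa\varphi+\frac c\varphi\sinh\kappa\varphi-e^{\kappa c}\Big].
\]
The bracket is the gap at $c$ between $z\mapsto e^{\kappa z}$ and its chord over $[-\varphi,\varphi]$. It equals $\varphi^2-c^2=E$ times the second divided difference of $e^{\kappa z}$ at the nodes $-\varphi,c,\varphi$. As the third derivative is positive, this divided difference is at least its value at $c=-\varphi$, namely $\frac1{2\varphi}\big(\frac{\sinh\kappa\varphi}{\varphi}-\kappa e^{-\kappa\varphi}\big)$. Using $e^z-1\ge z+z^2/2$ for $z\ge0$, we obtain
\[
-E'\ge\frac E\varphi\Big(1-\frac{2\kappa\varphi}{e^{2\kappa\varphi}-1}\Big)\ge\frac{\kappa E}{1+\kappa\varphi},
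\]
which is \eqref{eq:ode}. At $s=0$, it is \eqref{eq:gap}. Since $\varphi\le|xu|+s$, it also shows that $(1+\kappa(|xu|+s))E(s)$ is nonincreasing, which gives \eqref{eq:decay}.
\end{proof}

When $\gamma$ is the ray that defines $B_{x,v}$, expanding the square gives
\begin{equation}
Q^\mu_{x,v}(u)=B_{x,v}(u)+\frac\mu2\Big(b(u)^2+E\big(\norm v/\mu\big)\Big).\label{eq:Q}
\end{equation}
In particular, $Q^\mu_{x,v}$ is at least $B_{x,v}$ and is nondecreasing in $\mu$. The second lemma is needed only for the minimax constant.

\begin{lemma}[Sublevel sets are nearly segments]
\label{lem:needle}
Let $\kappa>0$, let $X$ be compact and g-convex with diameter $D$, and let $\ell=D+1/\kappa$. Let $F=\sum_ta_tb_t$ be a finite sum of Busemann functions with $a_t\ge0$ and $a=\sum_ta_t>0$. For $H>0$, let $K=\{u\in X:F(u)\le\min_XF+H\}$, and let $\sigma$ be the segment joining a farthest pair $p,q\in K$. Then $d^2(u,\sigma)\le30\ell H/a$ for all $u\in K$.
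\end{lemma}

\begin{proof}
For $v,w\in K$ with midpoint $m$, define
\begin{align*}
\epsilon_t(v,w)&=|vw|^2-(b_t(v)-b_t(w))^2\ge0,\\
s_t&=b_t(v)+b_t(w)-2b_t(m)\in[0,D].
\end{align*}
Apply \eqref{eq:gap} to $b_t-b_t(m)$ with base point $m$, once at $v$ and once at $w$. The inner products cancel in the sum, leaving $s_t\ge(\epsilon_t(v,w)-s_t^2)/(4\ell)$. Thus $\epsilon_t(v,w)\le5\ell s_t$, and
\[
\sum_ta_t\epsilon_t(v,w)\le5\ell\big(F(v)+F(w)-2F(m)\big)\le10\ell H.
\]
Given $u\in K$, some index $t$ therefore satisfies
\[
\epsilon_t(p,q)+\epsilon_t(p,u)+\epsilon_t(q,u)\le\epsilon:=30\ell H/a.
\]
If $b_t(u)=(1-\theta)b_t(p)+\theta b_t(q)$ for some $\theta\in[0,1]$, the squared differences of $b_t$ cancel in \eqref{eq:stew}, and
\[
d^2(u,[p,q]_\theta)\le(1-\theta)\epsilon_t(p,u)+\theta\epsilon_t(q,u)\le\epsilon.
\]
Otherwise, after exchanging $p$ and $q$ if necessary, $b_t(q)$ lies between $b_t(p)$ and $b_t(u)$. Then
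\begin{align*}
|pq|^2\ge|pu|^2&\ge(b_t(p)-b_t(q))^2+(b_t(q)-b_t(u))^2\\
&\ge|pq|^2+|qu|^2-\epsilon,
\end{align*}
so $|qu|^2\le\epsilon$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Technical Assumptions}
The standing assumptions are those of \cite{source}, in the precise form used in \cite{cai}.

\begin{assumption}
\label{as:set}
The set $X\subseteq M$ is compact and g-convex, with diameter $D>0$.
\end{assumption}

\begin{assumption}
\label{as:loss}
Each $f_t$ is h-convex, and is $L$-Lipschitz on a neighborhood of $X$. The learner receives an h-subgradient $g_t$ of $f_t$ at $x_t$.
\end{assumption}

Write $B_t=B_{x_t,g_t}$. Since $B_t(\Exp_{x_t}(sg_t))=s\norm{g_t}^2$, we have $\norm{g_t}\le L$. For strongly h-convex or h-exp-concave losses, $g_t$ is a vector as in the corresponding definition; for differentiable losses it is the gradient. When $\kappa>0$, we keep the notation $\ell=D+1/\kappa$. No lower bound on the curvature is assumed.

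\subsection{Algorithm}

Algorithm \ref{alg:multi} runs $O(\log T)$ experts on the same subgradient. Expert $i$ takes a projected gradient step on the squared distance to a point $z_{t,i}$ of the descent ray. A round costs $O(\log T)$ exponential maps, logarithmic maps and projections, and one Fr\'echet mean. The algorithm uses neither function values nor $\kappa$, $\mu$, $\beta$.

\begin{algorithm}[t]
\caption{Multi-Rate Riemannian Online Gradient Descent}
\label{alg:multi}
\begin{algorithmic}
\STATE \textbf{Input:} $X$, $D$, $L$, $T$, and a point $y\in X$
\STATE For $0\le i\le\lfloor\log_2\sqrt T\rfloor$, set $\alpha_i=2^i/(LD\sqrt T)$, $y_{1,i}=y$, $w_{1,i}=2^{-i-1}$, $A_{0,i}=1/(\alpha_iD^2)$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Play $x_t=\argmin_x\sum_i\alpha_iw_{t,i}|xy_{t,i}|^2$ and receive $g_t$
\STATE If $g_t=0$, keep all variables. Otherwise, for each $i$:
\STATE \quad $m_{t,i}=\alpha_i\norm{g_t}^2$, \quad $z_{t,i}=\Exp_{x_t}(-g_t/m_{t,i})$
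\STATE \quad $A_{t,i}=A_{t-1,i}+m_{t,i}/2$, \quad $\theta_{t,i}=m_{t,i}/A_{t,i}$
\STATE \quad $y_{t+1,i}=P_X([y_{t,i},z_{t,i}]_{\theta_{t,i}})$
\STATE \quad $w_{t+1,i}=w_{t,i}\big(1-\frac{\alpha_i}4\ip{g_t}{\Log_{x_t}y_{t,i}}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Because $\alpha_iLD\le1$, the weights remain positive and $m_{t,i}\le A_{0,i}$, so $\theta_{t,i}\le1$. The experts deliberately use about twice the usual step-size for strongly convex losses. This leaves a spare quadratic term in the next lemma, which will absorb the transverse part of \eqref{eq:Q}.

\begin{lemma}
\label{lem:key}
Fix an expert $i$. Let $m_t=m_{t,i}$ and $Q_t=Q^{m_t}_{x_t,g_t}$, with $m_t=0$ and $Q_t=0$ when $g_t=0$. For all $u\in X$,
\begin{equation}
\sumt\Big(-Q_t(u)+\frac{m_t}8|x_tu|^2\Big)\le\frac{5+12\,i\log2}{\alpha_i}.\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Rounds with $g_t=0$ change nothing, and we omit them. Since $\sum_j\alpha_jw_{t,j}\Log_{x_t}y_{t,j}=0$, the total weight is constant, so $w_{T+1,i}\le1$. We now drop the index $i$ from the variables. Let $h_t=\ip{g_t}{\Log_{x_t}y_t}$. From $\log(1-z)\ge-z-z^2$ for $|z|\le1/4$, we get
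\[
-\sum_t\Big(h_t+\frac\alpha4h_t^2\Big)\le\frac4\alpha(i+1)\log2 .
\]
Moreover, $\alpha h_t^2\le m_t|x_ty_t|^2$, and \eqref{eq:cos} gives $Q_t(y_t)\ge h_t+\frac{m_t}2|x_ty_t|^2$. Therefore
\begin{equation}
\sum_t\Big(-Q_t(y_t)+\frac{m_t}4|x_ty_t|^2\Big)\le\frac4\alpha(i+1)\log2.\label{eq:master}
\end{equation}
Next, \eqref{eq:stew} and the non-expansiveness of $P_X$ give
\begin{multline*}
\theta_t(|y_tz_t|^2-|uz_t|^2)\\\le(1-\theta_t)|y_tu|^2-|y_{t+1}u|^2+\theta_t^2|y_tz_t|^2.
\end{multline*}
Multiply by $A_t/2$. We have $A_t-m_t=A_{t-1}-m_t/2$ and $m_t|y_tz_t|\le m_tD+\norm{g_t}\le2\norm{g_t}$, so
\begin{multline*}
Q_t(y_t)-Q_t(u)+\frac{m_t}4|y_tu|^2\\
\le\frac{A_{t-1}}2|y_tu|^2-\frac{A_t}2|y_{t+1}u|^2+\frac4\alpha\,\frac{A_t-A_{t-1}}{A_t}.
\end{multline*}
The right-hand sides sum to at most $\frac1{2\alpha}+\frac4\alpha\log(A_T/A_0)$, and $A_T/A_0\le1+4^i/2\le\frac32\,4^i$. Add \eqref{eq:master}, and use $|x_ty_t|^2+|y_tu|^2\ge\frac12|x_tu|^2$ and $\frac12+4\log3<5$.
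\end{proof}

\subsection{Main Results}

The bounds are stated through the increasing function
\[
\Psi(\lambda)=\lambda\log\big(1+LD\sqrt T/\lambda\big).
\]
It is always at most $LD\sqrt T$, and it is $O(\lambda\log T)$ for $\lambda\ge LD$.

\begin{theorem}[Regret for h-convex functions]
\label{thm:main}
Under Assumptions \ref{as:set} and \ref{as:loss}, Algorithm \ref{alg:multi} satisfies the following for all $u\in X$.

(i) On every Hadamard manifold, $\regret\le6LD\sqrt T$, and for all $\lambda\ge LD$,
\[
\regret(u)\le\frac1{2\lambda}\sumt\norm{g_t}^2|x_tu|^2+40\Psi(\lambda).
\]

(ii) If $\kappa>0$, then for all $\lambda\ge3L\ell$,
\begin{equation}
\regret(u)\le\frac{V_T(u)}{2\lambda}+40\Psi(\lambda).\label{eq:main}
\end{equation}
In particular, $\regret(u)=O\big(\sqrt{V_T(u)\log T}+L\ell\log T\big)$.
\end{theorem}

\begin{proof}
Let $\rho_t=-B_t(u)$, so that $r_t(u)\le\rho_t$ and $|\rho_t|\le LD$. Fix an expert $i$. For $g_t\ne0$, let $b_t$ and $E_t$ be the functions of Lemma \ref{lem:contract} for the ray defining $B_t$, and let $s_t=1/(\alpha_i\norm{g_t})$. By \eqref{eq:Q} and $|x_tu|^2=b_t(u)^2+E_t(0)$, the $t$-th summand of \eqref{eq:key} equals
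\begin{equation}
\rho_t-\frac{3\alpha_i}8\rho_t^2-\frac{m_t}2\Big(E_t(s_t)-\frac14E_t(0)\Big).\label{eq:summand}
\end{equation}
For $g_t=0$, both the summand and $\rho_t$ vanish.

Since $E_t(s_t)\le E_t(0)$, the expression \eqref{eq:summand} is at least $\rho_t-\frac38\alpha_i\norm{g_t}^2|x_tu|^2$. Taking $i=0$ gives $\sum_t\rho_t\le6LD\sqrt T$. If $\lambda>LD\sqrt T$, this is at most $40\Psi(\lambda)$, because then $\Psi(\lambda)\ge LD\sqrt T\log2$. If $LD\le\lambda\le LD\sqrt T$, choose $i$ with $\alpha_i\le1/\lambda<2\alpha_i$. The right-hand side of \eqref{eq:key} is then at most
\begin{equation}
2\lambda\big(5+12\log(LD\sqrt T/\lambda)\big)\le40\Psi(\lambda).\label{eq:grid}
\end{equation}
This proves (i).

Now let $\lambda\ge3L\ell$. If $\lambda\le LD\sqrt T$, the same choice of $i$ gives $s_t\ge3\ell$, so \eqref{eq:decay} yields
\[
E_t(s_t)\le\frac\ell{\ell+s_t}E_t(0)\le\frac14E_t(0).
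\]
The last term of \eqref{eq:summand} can thus be dropped, and
\begin{equation}
\sumt\Big(\rho_t-\frac{\rho_t^2}{2\lambda}\Big)\le40\Psi(\lambda).\label{eq:rho}
\end{equation}
For $\lambda>LD\sqrt T$, \eqref{eq:rho} follows from the bound on $\sum_t\rho_t$ above. The map $z\mapsto z-z^2/(2\lambda)$ increases on $(-\infty,\lambda]$, and $r_t(u)\le\rho_t\le\lambda$. We may therefore replace $\rho_t$ by $r_t(u)$, which gives \eqref{eq:main}. For the last claim, take $\lambda=\max\{3L\ell,\sqrt{V_T(u)/\log T}\}$.
\end{proof}

The same run of the algorithm achieves logarithmic regret in three situations. The first is the setting of \cite{source}; the other two require no strong convexity.

\begin{theorem}[Logarithmic regret]
\label{thm:log}
Under Assumptions \ref{as:set} and \ref{as:loss}, Algorithm \ref{alg:multi} satisfies the following.

(i) If $\kappa\ge0$ and all $f_t$ are $\mu$-strongly h-convex, then $\regret\le40\Psi(2L^2/\mu)=O(\frac{L^2}\mu\log T)$.

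(ii) If $\kappa>0$ and all $f_t$ are $\beta$-h-exp-concave on $X$, then
\[
\regret\le40\Psi\big(\max\{\tfrac2\beta,3L\ell\}\big)=O\big((\tfrac1\beta+L\ell)\log T\big).
\]

(iii) If $\kappa>0$ and $\Delta_T(u)=\sum_t(f_t(u)-\min_Xf_t)$, then
\[
\regret(u)=O\big(\sqrt{LD\,\Delta_T(u)\log T}+L\ell\log T\big).
\]
If moreover the losses have a common minimizer over $X$, then $\regret\le48\Psi(3L\ell)$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:cos}, $f_t(q)-f_t(p)\ge-LD+\mu D^2/2$ whenever $p,q\in X$ and $|pq|=D$. Exchanging $p,q$ and adding shows that $\lambda:=2L^2/\mu\ge LD$. The case $\lambda>LD\sqrt T$ was handled above. Otherwise, choose $i$ as in \eqref{eq:grid}. Then $m_t\le\mu$, so $r_t(u)\le-Q^\mu_{x_t,g_t}(u)\le-Q_t(u)$, and Lemma \ref{lem:key} applies.

(ii) Let $\lambda=\max\{2/\beta,3L\ell\}$. By Definition \ref{def:exp}, $1+\beta\rho_t>0$, and
\[
r_t(u)\le\frac{\log(1+\beta\rho_t)}\beta\le\frac\lambda2\log\Big(1+\frac{2\rho_t}\lambda\Big)\le\rho_t-\frac{\rho_t^2}{2\lambda}.
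\]
The second step uses the concavity of the logarithm and $2/\lambda\le\beta$. The third uses $\log(1+z)\le z-z^2/4$ for $|z|<1$. Now apply \eqref{eq:rho}.

(iii) We have $|r_t(u)|\le LD$ and $|r_t(u)|\le r_t(u)+2(f_t(u)-\min_Xf_t)$. Hence $V_T(u)\le LD(\regret(u)+2\Delta_T(u))$. We may assume $\regret(u)\ge0$. For $\lambda\ge3L\ell$ we have $LD/(2\lambda)\le1/6$, so \eqref{eq:main} gives
\[
\regret(u)\le\frac{6LD\,\Delta_T(u)}{5\lambda}+48\Psi(\lambda).
\]
Take $\lambda=\max\{3L\ell,\sqrt{LD\Delta_T(u)/\log T}\}$.
\end{proof}

\begin{remark}
\label{rem:flat}
Parts (ii) and (iii) have no dimension-free Euclidean analogue. On the unit ball of $\R^T$, draw independent signs $\xi_t$ and let $u=\xi/\sqrt T$. Against $u$, every learner has expected regret at least $\sqrt T$ on the $\frac18$-exp-concave losses $(1-\xi_tx^{(t)})^2$, where $x^{(t)}$ is the $t$-th coordinate. The same holds for the losses $\max\{0,T^{-1/2}-\xi_tx^{(t)}\}$, all of which vanish at $u$.
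\end{remark}

We turn to lower bounds. The first adapts the classical use of fresh orthogonal directions \cite{ny}; see \cite{cb} for hyperbolic constructions with g-convex functions.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix any learner, even one that sees all of $f_t$ after round $t$. In each case below, there are $L$-Lipschitz h-convex losses with the stated property (in expectation, if the learner is randomized).

(i) Let $X$ be a ball of diameter $D$ in the hyperbolic space of curvature $-\kappa^2$ and dimension $n\ge T$. The losses have a common minimizer in $X$, and
\[
\regret\ge\frac L{2\kappa}\log\big(1+\tanh(\kappa D/2)\sqrt T\big).
\]

(ii) Let $X$ satisfy Assumption \ref{as:set}, let $k\in[T]$, and let $\lambda=12LD\sqrt k$. For some $u\in X$,
\[
\regret(u)\ge\frac{V_T(u)}\lambda+\frac\lambda{144}\big\lfloor\log_4(1+3T/k)\big\rfloor.
\]
\end{theorem}

\begin{proof}
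In each case, it suffices to bound the expectation over a random loss sequence drawn in advance.

(i) Rescale so that $\kappa=L=1$. Use the hyperboloid model with basis $e_0,\dots,e_n$, in which $\cosh|xy|=\ip xy_*:=x^{(0)}y^{(0)}-\sum_{j\ge1}x^{(j)}y^{(j)}$. Let $X$ be centered at $c_1=e_0$. Put $t_0=\sqrt T/\tanh(D/2)$ and
\[
s_t=\frac1{t-1+t_0},\qquad P_t=\sum_{t<j\le T}\log\cosh s_j.
\]
For independent signs $\xi_t$, define $c_{t+1}=c_t\cosh s_t+\xi_te_t\sinh s_t$ and $u=c_{T+1}$. The component of $u$ in the span of $e_0,\dots,e_t$ is $e^{P_t}c_{t+1}$. In particular,
\[
\log\cosh|c_1u|=P_0\le\frac T{2t_0^2}=\frac{\tanh^2(D/2)}2\le\log\cosh\frac D2,
\]
so $u\in X$. The functions $b_t^\pm(x)=\log\ip x{c_t\pm e_t}_*$ are the Busemann functions of two opposite rays from $c_t$. Hence $b_t^++b_t^-\ge0$. Also, $b_t^{\xi_t}(u)=P_t-s_t$. The loss
\[
f_t=\max\{0,\;b_t^{\xi_t}+s_t-P_t\}
\]
is h-convex and $1$-Lipschitz, vanishes at $u$, and depends only on $\xi_1,\dots,\xi_t$. Since $\xi_t$ is independent of $(x_t,c_t)$, we have $\E f_t(x_t)\ge s_t-P_t$. Finally, $\sum_{t\ge1}P_t\le\frac12\sum_j(j-1)s_j^2\le\frac12\sum_js_j$. The expected regret is thus at least $\frac12\sum_ts_t\ge\frac12\log(1+T/t_0)$.

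(ii) Use $J=\lfloor\log_4(1+3T/k)\rfloor$ epochs of lengths $n_j=4^jk$, for $0\le j<J$, followed by zero losses. Let $\sigma_0\subseteq X$ be a segment of length $D$. In epoch $j$, let $f_t=L\,d(\cdot,p_t)$, where $p_t$ is an independent uniform endpoint of $\sigma_j$; distance functions are h-convex \cite{ck}. Let $\sigma_{j+1}$ be the half of $\sigma_j$ containing the more frequent endpoint, with ties broken at random. Thus $\sigma_j$ has length $D_j=2^{-j}D$. Let $u$ be the midpoint of $\sigma_J$.

The losses of epoch $j$ are affine on $\sigma_j$. Conditionally on epochs $0,\dots,j$, the mean position of $u$ is the midpoint of $\sigma_{j+1}$. The expected loss of $u$ in epoch $j$ is therefore $LD_j(n_j/2-\E|Z_{n_j}|/4)$. On the other hand, $\min\{f_t(x_t),LD_j\}$ has mean at least $LD_j/2$ by the triangle inequality.

Let $r_t'=\min\{f_t(x_t),LD_j\}-f_t(u)$. Then $|r'_t|\le LD_j$ and $r_t'\le r_t(u)\le\lambda/2$, so $r_t(u)-r_t(u)^2/\lambda\ge r_t'-L^2D_j^2/\lambda$. By Khintchine's inequality $\E|Z_{n_j}|\ge\sqrt{n_j/2}$, each epoch contributes at least $LD\sqrt k\,(\frac1{4\sqrt2}-\frac1{12})\ge\lambda/144$ to the expectation of $\regret(u)-V_T(u)/\lambda$.
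\end{proof}

\begin{remark}
For $\kappa D\le1$, the bound in (i) is at least $\Psi(3L\ell)/12$. On these balls, the minimax regret with a common minimizer is therefore $\Theta\big(\frac L\kappa\log(1+\kappa D\sqrt T)\big)$, which passes from the Euclidean rate to a logarithmic one at $T\approx(\kappa D)^{-2}$. Part (ii) shows that the term $\Psi(\lambda)$ in \eqref{eq:main} has the right order for $12LD\le\lambda\le LD\sqrt T$.
\end{remark}

Lastly, we return to the worst case. Let $\mathcal R_T$ be the infimum, over deterministic learners, of the largest regret possible under Assumption \ref{as:loss}. Define
\[
\phi_k(z)=\E(z+LZ_k)_+,\quad\pi_k(z)=\frac{\phi_k(z+L)-\phi_k(z-L)}{2L}.
\]
The function $\phi_k$ is convex, nondecreasing and $1$-Lipschitz. Hence $\pi_k$ is continuous and nondecreasing with values in $[0,1]$, and
\begin{equation}
\phi_k(z+a)\le\phi_{k+1}(z)+a\,\pi_k(z)\qquad\text{for }|a|\le L.\label{eq:cover}
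\end{equation}
Algorithm \ref{alg:segment} first runs ROGD until the competitive comparators are confined near a segment. It then plays a one-dimensional game along that segment, with a proximal step to correct transverse errors.

\begin{algorithm}[t]
\caption{Reduction to a Geodesic Segment}
\label{alg:segment}
\begin{algorithmic}
\STATE Set $Y=(\ell T^2/D)^{1/5}$, $H=LDT/(4Y)$, $\eta=D^2/(2H)$
\STATE \textbf{Phase 1.} From any $x_1\in X$, run ROGD, $x_{t+1}=P_X(\Exp_{x_t}(-\frac D{2LY}g_t))$, through the first round $\tau$ with $\sum_{t\le\tau}\norm{g_t}\ge2LY^2$ or $\tau=T$
\STATE If $\tau<T$, let $\sigma:[0,\Lambda]\to X$ be the unit-speed segment of Lemma \ref{lem:needle} for $F=\sum_{t\le\tau}B_t$ and $H$
\STATE \textbf{Phase 2.} For $t\ge\tau$ and $r\in[0,\Lambda]$, let $J_t(r)$ attain
\[
G_t(r)=\min_{u\in X}\Big\{\sum_{\tau<s\le t}B_s(u)+\frac{|u\sigma(r)|^2}{2\eta}\Big\}
\]
\FOR{$t=\tau+1$ \textbf{to} $T$}
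\STATE Let $\nu_t$ be the probability measure on $[0,\Lambda]$ with $\nu_t((r,\Lambda])=\pi_{T-t}(-G_{t-1}'(r))$ for $0\le r<\Lambda$, where $G'$ is the right derivative
\STATE Play the Fr\'echet mean $x_t$ of $J_{t-1}(r)$ under $r\sim\nu_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax regret]
\label{thm:minimax}
Let $\kappa>0$ and let $X$ satisfy Assumption \ref{as:set}. Then
\[
0\le\mathcal R_T-\frac{LD}2\E|Z_T|\le4LD^{4/5}\ell^{1/5}T^{2/5},
\]
and Algorithm \ref{alg:segment} achieves the upper bound. In particular, $\mathcal R_T=(1+o(1))LD\sqrt{T/(2\pi)}$, uniformly in the dimension.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $p,q\in X$ with $|pq|=D$, and let each $f_t$ be $L\,d(\cdot,p)$ or $L\,d(\cdot,q)$ according to a fair coin. The learner's expected loss is at least $LDT/2$. The better of $p$ and $q$ has expected loss $LD(T-\E|Z_T|)/2$.

\emph{Phase 1.} We follow the ROGD analysis of \cite{source}. With $\eta_1=D/(2LY)$, the inequality $E(\eta_1\norm{g_t})\le E(0)$ reads
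\[
d^2(u,\Exp_{x_t}(-\eta_1g_t))\le|ux_t|^2+2\eta_1B_t(u)+\eta_1^2\norm{g_t}^2.
\]
Since $Y\ge1$, we have $\sum_{t\le\tau}\norm{g_t}^2\le L(2LY^2+L)\le4L^2Y^2$. Projecting and telescoping gives $-\sum_{t\le\tau}B_t\le2LDY$ on $X$. This settles the case $\tau=T$. Otherwise, apply it at a minimizer of $F$. With $\bar F=F-\min_XF$, we get
\begin{equation}
-\sum_{t\le\tau}B_t(u)\le2LDY-\bar F(u)\qquad\text{for all }u\in X.\label{eq:phase1}
\end{equation}

\emph{The one-dimensional losses.} We have $G_\tau=0$, and each $G_t$ is convex, being a partial minimum of a jointly convex function. Let $\delta_t=G_t-G_{t-1}$. This function need not be convex, but it is $L$-Lipschitz. To see this, give $B_t$ the weight $\theta\in[0,1]$ in the definition of $G_t(r)$, and call the minimizer $J^\theta(r)$. The minimum value is concave and Lipschitz in $\theta$, with supergradient $B_t(J^\theta(r))$. Hence
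\[
\delta_t(r)=\int_0^1B_t(J^\theta(r))\,d\theta,
\]
and $J^\theta$ is $1$-Lipschitz because proximal maps are non-expansive. It follows that $G_t'$ is finite, nondecreasing and right-continuous on $[0,\Lambda)$, so $\nu_t$ is well defined.

By strong convexity, the objective defining $G_{t-1}(r)$ is at least $G_{t-1}(r)+|uJ_{t-1}(r)|^2/(2\eta)$ at every $u\in X$. As $B_t$ is $L$-Lipschitz, this gives $\delta_t(r)\ge B_t(J_{t-1}(r))-\eta L^2/2$. By Jensen's inequality,
\begin{equation}
0=B_t(x_t)\le\int\delta_t\,d\nu_t+\frac{\eta L^2}2.\label{eq:jensen}
\end{equation}

\emph{Phase 2.} Fubini's theorem gives
\[
\int\delta_t\,d\nu_t=\delta_t(0)+\int_0^\Lambda\delta_t'(r)\,\pi_{T-t}(-G'_{t-1}(r))\,dr.
\]
By \eqref{eq:cover} with $a=-\delta_t'(r)$, the integrand is at most $\phi_{T-t+1}(-G'_{t-1}(r))-\phi_{T-t}(-G_t'(r))$. Summing over $t$,
\begin{align*}
\sum_{t>\tau}\int\delta_t\,d\nu_t&\le G_T(0)-\int_0^\Lambda(-G_T')_+\,dr+\Lambda\phi_{T-\tau}(0)\\
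&\le\min_rG_T(r)+\frac{LD}2\E|Z_T|,
\end{align*}
because $\Lambda\le D$ and $\phi_k(0)=\frac L2\E|Z_k|$ is nondecreasing in $k$. For every $u\in X$, we have $\min_rG_T(r)\le\sum_{t>\tau}B_t(u)+d^2(u,\sigma)/(2\eta)$. Combining this with \eqref{eq:phase1}, \eqref{eq:jensen} and $\eta L^2T/2=LDY$ yields
\[
\regret(u)\le\frac{LD}2\E|Z_T|+3LDY+\Big[\frac{H\,d^2(u,\sigma)}{D^2}-\bar F(u)\Big].
\]
If $\bar F(u)>H$, the bracket is negative. Otherwise, Lemma \ref{lem:needle} with $a\ge2LY^2$ bounds it by
\[
\frac{15\,\ell H^2}{LY^2D^2}=\frac{15}{16}\,\frac{L\ell T^2}{Y^4}=\frac{15}{16}LDY.
\]
The total remainder is at most $4LDY=4LD^{4/5}\ell^{1/5}T^{2/5}$.
\end{proof}

\begin{remark}
The constant $1/\sqrt{2\pi}\approx0.399$ is below the constant $1$ that follows from \cite{source}, and also below the exact constant $1/2$ for Euclidean balls of dimension at least three \cite{abrt}. The theorem is thus false for $\kappa=0$. Algorithm \ref{alg:segment} needs one subgradient per round, but it also computes a farthest pair of a convex set, and we make no claim about its running time.
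\end{remark}

\section{Examples}
\label{sec:examples}

We give two applications of Theorem \ref{thm:log}; we report no numerical experiments. The manifold of positive-definite matrices studied in \cite{source} contains flats, so it is covered only by Theorems \ref{thm:main}(i) and \ref{thm:log}(i) among our upper bounds.

\subsection{Online Logistic Loss on Hyperbolic Space}
In the Poincar\'e ball of curvature $-1$, the Busemann function of an ideal point $\omega$ is $b_\omega(x)=\log\frac{\norm{\omega-x}^2}{1-\norm x^2}$. Let $X$ be the geodesic ball of diameter $D$ about the origin. The loss
\[
f_t(x)=\psi(b_{\omega_t}(x)-c_t),\qquad\psi(z)=\log(1+e^z),
\]
with $|c_t|\le c$, is a soft penalty for lying outside a horoball. Since $\psi$ is convex and $0<\psi'<1$, it is h-convex with $L=1$. Since $\psi''/(\psi')^2=e^{-z}$, the function $e^{-\beta\psi}$ is concave on $|z|\le c+D/2$ for $\beta=e^{-c-D/2}$, and its tangent inequality is Definition \ref{def:exp}. The regret is therefore $O(e^{c+D/2}\log T)$ in every dimension. For fixed $D$, the Euclidean logistic loss forces regret of order $\sqrt T$ in dimension $T$, by the construction of Remark \ref{rem:flat}.

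\subsection{Offline Nonsmooth Minimization}
Let $\kappa>0$ and let $f$ satisfy Assumption \ref{as:loss}; a maximum of distance functions and Busemann functions is one example. Run Algorithm \ref{alg:multi} with $f_t=f$, and let $\bar x$ be the Fr\'echet mean of the iterates. Theorem \ref{thm:log}(iii) and Jensen's inequality give
\[
f(\bar x)-\min_Xf\le\frac{48\Psi(3L\ell)}T=O\Big(\frac{L(D+1/\kappa)\log T}T\Big).
\]
The dimension-free rate of the subgradient method for this class is $O(LD/\sqrt T)$ \cite{ck,goodwin}, and in Euclidean space that rate cannot be improved \cite{ny}.

\section{Conclusions}
Under a negative upper curvature bound, online h-convex optimization has the second-order bounds, logarithmic rates and minimax constant of a one-dimensional problem. Algorithm \ref{alg:multi} obtains the first two without knowing the curvature, and it keeps the rates of \cite{source} on all Hadamard manifolds. We have not determined whether the term $LD\log T$ is necessary when $\kappa D$ is large, nor the true order of the remainder in Theorem \ref{thm:minimax}. It is also natural to ask whether, on symmetric spaces such as the positive-definite matrices, analogous bounds hold with the rank in place of the dimension.

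\end{document}
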